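# Spurious Hubs in Degree-Weighted Joint Estimation of Partial Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint regression estimator SPACE and its matrix-variate extension matSPACE can search for hubs by weighting each node by its estimated degree and refitting. Existing theory treats these weights as given. We ask whether the feedback creates hubs that are absent from the model, and we locate the two penalty levels between which it does. The true graph has $q$ nodes, bounded degrees, and small but detectable partial correlations. Let $\alpha$ be the false positive rate of the initial, equally weighted fit. For $\alpha=q^{-a+o(1)}$ there is an explicit critical exponent $a_c$. Above it, every iterate contains the true graph and has a vanishing fraction of false edges. Just below it, a node of polynomial degree appears within a bounded number of iterations, even when $q$ far exceeds the sample size. When the sample size is at least $q^{4+\epsilon}$, we treat all $a<a_c$ except two values. Some node becomes adjacent to almost all others, and every later iterate has a node adjacent to at least 45% of them, although the edge density tends to zero. For constant $\alpha$, the transition is at $\alpha_c\approx0.2338$. For a union of ten-node stars, $a_c\approx36.3$, whereas the initial fit is exact for $a>2$. Reweighting can therefore destroy a correct estimate.

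**Keywords:** Matrix-variate data; Gaussian graphical model; hub; iterative reweighting; phase transition.

## 1 Introduction

Estimated networks are often summarized by their hubs, the nodes of unusually large degree. In genomics, Peng et al. (2009) introduced SPACE and used it to nominate hub genes in breast cancer. In proteomics, Kim and Park (2026) extended SPACE to matrix-variate data and compared two groups of tuberculosis patients through their hub proteins. Both papers offer the same device for finding hubs. The regression of each node is weighted in proportion to its degree in the current estimate, and the model is fitted again.

This device contains a feedback loop. A false edge raises the weights of its endpoints, a larger weight makes further edges at those nodes easier to select, and every fit uses the same data. Peng et al. (2009) regard the resulting preferential attachment as a benefit. We ask when it makes hubs out of noise.

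### 1.1 Related work

The consistency theory of Peng et al. (2009) concerns given, bounded weights. The error bound of Kim and Park (2026) also fixes the weights $f_j$, and it contains the factor $\max_jf_j/\min_jf_j$. Neither describes the weights that the algorithm generates. Khare et al. (2015) showed by example that SPACE need not converge, which is a different issue from the accuracy of its iterates.

Other methods favor hubs through iteratively updated penalties (Liu and Ihler, 2011; Sulaimanov et al., 2017) or a convex penalty (Tan et al., 2014). McGillivray et al. (2019) prove consistency for hub weights computed once from a preliminary estimate. The closest work on false hubs is that of Hero and Rajaratnam (2012), who find a phase transition in the number of false hub discoveries when sample partial correlations are thresholded once. We know of no earlier threshold for a degree-reweighted iteration.

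Several ideas used below come from elsewhere. Growth from a rare local configuration is the nucleation mechanism of bootstrap percolation (Aizenman and Lebowitz, 1988). Instability caused by rewarding large degrees is familiar from the two-star random graph model (Park and Newman, 2004). We also use the primal–dual witness method (Wainwright, 2009) and an elementary form of the Gaussian approximation of Wishart entries (see Bubeck et al., 2016).

### 1.2 Contributions

First, we find the exact penalty level above which degree weighting is safe in all iterations. This result allows the dimension to be any power of the sample size.

Second, we show that smaller penalties produce hubs of linear degree, and that further iterations never remove all of them. For some penalties three iterations suffice, which is the number used by Peng et al. (2009).

Third, we find a second threshold at a constant false positive rate. It does not depend on the true graph.

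Section 2 defines the iteration, Section 3 states the results, and Section 4 evaluates the thresholds for standard graphs. Section 5 discusses limitations. The proofs are in the Supplementary Materials.

## 2 Methods

### 2.1 Matrix graphical model and partial correlation

We observe independent $p\times q$ matrices $Y^{(1)},\dots,Y^{(n)}$ whose vectorizations have law $N_{pq}(0,V\otimes U)$. The case $p=1$ is the usual vector model. Let $\nu^*$ be the matrix of partial correlations between columns, with zero diagonal. Its support is the true graph $G^*$ on $[q]$. Any other selected pair is a *false edge*.

### 2.2 Estimation

For a symmetric matrix $\nu$ with zero diagonal and a positive vector $\omega$, put

$$
\mathrm{RSS}_j(\nu;\omega)=\frac1{np}\sum_{h=1}^n\sum_{i=1}^p\Big(Y^{(h)}_{ij}-\sum_{k\ne j}\sqrt{\omega_k/\omega_j}\,\nu_{jk}Y^{(h)}_{ik}\Big)^2 .
$$

The matSPACE objective with weights $f$ is

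$$
\frac12\sum_{j=1}^q f_j\,\mathrm{RSS}_j(\nu;\omega)+\lambda\sum_{j<k}|\nu_{jk}|. \tag{1}
$$

**Algorithm 1 (degree-weighted matSPACE).** Start from $f^0_j=1$ and $\omega^0_j=1/\widehat\Sigma_{jj}$, where $\widehat\Sigma=\sum_h(Y^{(h)})^\top Y^{(h)}/(np)$. In round $t=1,2,\dots$:

1. Let $\hat\nu^t$ be any minimizer of (1) at $(f^{t-1},\omega^{t-1})$.
2. Set $\omega^t_j=1/\mathrm{RSS}_j(\hat\nu^t;\omega^{t-1})$.
3. Let $G^t$ be the support of $\hat\nu^t$, with degrees $d^t_j$ and mean degree $\bar d^t$. Set $f^t_j=d^t_j/\bar d^t$, or $f_j^t=1$ if $G^t$ is empty.

We write $\Delta^t=\max_jd^t_j$ and $F^t=\max_jf^t_j=\Delta^t/\bar d^t$.

### 2.3 Scale of the regularization parameter

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $Q(u)=\mathbb P\{|N(0,1)|>u\}$. Normalize $\operatorname{tr}U=p$ and put

$$
N=\frac{np^2}{\|U\|_F^2},\qquad \lambda=\frac{2\tau}{\sqrt N},\qquad \alpha=Q(\tau).
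$$

Under the assumptions below, a non-edge $jk$ is selected essentially when a standard normal variable exceeds $2\tau/(f_j+f_k)$ in absolute value. This variable is the same in every round. Thus $\alpha$ is the nominal false positive rate of round 1.

Two constants are defined through the increasing function

$$
\chi(u)=\frac{u\varphi(u)}{1-\Phi(u)}.
$$

Let $u_1\approx0.7518$ and $u_2\approx1.1906$ solve $\chi(u_1)=1$ and $\chi(u_2)=2$. Set

$$
\rho_*=Q(u_1)\approx0.4522,\qquad \alpha_c=Q(u_2)\approx0.2338 .
$$

## 3 Theoretical results

Limits are taken as $q\to\infty$, with $n,p,U,V$ depending on $q$. "With high probability" means with probability tending to one.

**Assumption 1 (Scaling).** $\|U\|_2$ is bounded and $V^{-1}=I-\nu^*$. In particular, $N\asymp np$.

**Assumption 2 (Bounded degrees).** All degrees of $G^*$ lie between $1$ and a constant $D$. The mean degree tends to $\mu$, and the fraction of nodes of degree $D$ tends to $\pi>0$.

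**Assumption 3 (Small, detectable signals).** With $\delta=\max_{j,k}|\nu^*_{jk}|$ and a constant $\gamma\in(0,2]$,

$$
\sqrt{N/\log q}\ \min_{jk\in G^*}|\nu^*_{jk}|\to\infty,\qquad \sqrt N\,\delta^2\le q^{-\gamma}.
$$

For example, Assumption 3 holds if the nonzero partial correlations have order $(\log q)/\sqrt N$ and $N\ge q^{2\gamma+\epsilon}$. Define

$$
a_c=\frac1{4\mu^2}\ \min_{K\ge1}\ \frac{K+1}{\sum_{k=0}^{K-1}(2D+k)^{-2}} . \tag{2}
$$

The minimum is attained, and $a_c>(D/\mu)^2\ge1$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\tau=\sqrt{2a\log q}$.*

*(i) Let $a>a_c$ and $\epsilon>0$. With high probability, every $G^t$, $t\ge1$, contains $G^*$ and has at most $q^{2-a\mu^2/D^2+\epsilon}$ false edges. The false edges form a forest with components of bounded size.*

*(ii) Let $(D/\mu)^2<a<a_c$. There are constants $T$ and $c>0$ such that, with high probability, $\Delta^t>q^c$ for some $t\le T$.*

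Since $a\mu^2/D^2>1$ in part (i), the fraction of false edges vanishes uniformly in $t$. With a larger sample we can follow the iteration after the first hub appears.

**Theorem 2.** *Suppose Assumptions 1–3 hold with $\gamma=2$. Let $\tau=\sqrt{2a\log q}$ with $0<a<a_c$ and $a\notin\{1,(D/\mu)^2\}$, and let $\epsilon>0$. With high probability there is a round $t_0=O(\log q)$ such that*

$$
\Delta^{t_0}\ge(1-\epsilon)q
$$

*and, for all $t\ge t_0$,*

$$
\Delta^t\ge(\rho_*-\epsilon)q,\qquad \bar d^t\le q/\tau .
$$

*If $1<a<\min\{2,(2D+1)^2/(4\mu^2)\}$, one can take $t_0=3$.*

**Theorem 3.** *Suppose Assumptions 1–3 hold with $\gamma=2$. Let $\tau>0$ be fixed and let $\epsilon>0$.*

*(i) If $\alpha>\alpha_c$, then with high probability $|d^t_j/q-\alpha|\le\epsilon$ for all $j$ and all $t\ge1$.*

*(ii) If $\alpha<\alpha_c$, let $\rho(\alpha)$ be the smallest root above $\alpha$ of*

$$
\rho=Q\Big(\frac{2\tau\alpha}{\rho+\alpha}\Big).
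$$

*With high probability, some round $t=O(\log q)$ has $|\bar d^t/q-\alpha|\le\epsilon$ and $\Delta^t\ge\{\rho(\alpha)-\epsilon\}q$. If $\alpha$ is below a constant depending only on $\epsilon$, all later rounds have maximum degree at least $(\rho_*-\epsilon)q$.*

The proofs are in Appendix A. Theorem 3 and the case $a<1$ of Theorem 2 use only the upper bound on the true degrees. They therefore hold also for pure noise, $V=I$, when $N\ge q^4\log^4q$; take $\delta=(\log q)/\sqrt N$ in the proofs.

## 4 Examples

Table 1 evaluates (2). The last two graphs are the band and hub structures of Kim and Park (2026).

| True graph | $D$ | $\mu$ | Minimizing $K$ | $a_c$ |
|---|---|---|---|---|
| Perfect matching | 1 | 1 | 1 | 2 |
| Path | 2 | 2 | 2 | 1.83 |
| Band of width two | 4 | 4 | 3 | 1.65 |
| Stars on ten nodes | 9 | 1.8 | 4 | 36.3 |

*Table 1. Critical exponents.*

By Lemmas 1 and 2 below, $G^1=G^*$ with high probability whenever $a>2$. Consider the stars with $2<a<36.3$ and $a\neq25$, in the setting of Theorem 2. The first round returns exactly the true graph, whose maximum degree is 9. All sufficiently late rounds return graphs with maximum degree above $0.45q$. Reaching the safe range requires a penalty about $4.26$ times the level at which equal weights begin to recover the graph exactly.

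For constant false positive rates, $\rho(0.01)\approx0.96$, $\rho(0.05)\approx0.82$ and $\rho(0.10)\approx0.67$. A fit to pure noise that starts with 5% false positives eventually joins some node to about 82% of the others, while its overall density is still about 5%.

## 5 Discussion

Over a wide range of penalties, degree weighting produces hubs whether or not the model has any. Their presence in such a fit is therefore not, by itself, evidence of hubs in the population.

The results are asymptotic and assume small partial correlations, equal conditional variances, and the same $\lambda$ in all rounds. Theorems 2 and 3 need a sample size above $q^4$. These conditions do not cover the simulations or the protein data of Kim and Park (2026), and we make no claim about the hubs reported there. Damped weights, obtained for instance by adding the maximum degree to every degree, define a different iteration that we have not analyzed.

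We do not treat the critical points or the two excluded values of $a$. We also do not prove that the iterates converge, that $\rho_*$ is the best constant, or that hubs persist for every constant $\alpha<\alpha_c$.

---

# Supplementary Materials

Positive constants $c,C$ may change from line to line and never depend on the round. We take $q$ sufficiently large throughout. Let $P$ be the set of nodes of true degree $D$.

## A Proof of theoretical results

Each lemma is stated where it is first needed and proved in Appendix B.

### A.1 Proof of Theorem 1

Stack the data as $M^{1/2}XV^{1/2}$, where $M=I_n\otimes U$ and $X$ has independent standard normal entries and columns $x_1,\dots,x_q$. Put $W=X^\top MX/(np)$ and $Z_{jk}=\sqrt N\,W_{jk}$ for $j\ne k$. Assumption 3 gives $N^{-1/2}\le\delta\le q^{-\gamma}$. By Bernstein's inequality, the event

$$
\mathcal E=\big\{\|W-I\|_{\max}\le C\sqrt{(\log q)/N}\big\}
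$$

has high probability. The bound in $\mathcal E$ is $o(\delta)$.

**Lemma 1.** *For any set of at most $q^{\gamma/2}$ nodes, there are independent standard normal variables $z_{jk}$, indexed by its pairs, such that $\max|Z_{jk}-z_{jk}|\le q^{-0.45\gamma}$ outside an event of probability $\exp(-c\log^2q)$.*

In particular, for a bounded number of distinct pairs $e$ and levels $u_e=O(\sqrt{\log q})$,

$$
\mathbb P(|Z_e|>u_e\text{ for all }e)=(1+o(1))\prod_eQ(u_e). \tag{3}
$$

**Lemma 2.** *On $\mathcal E$, consider a round with weights $f\ge0$ and $\|\omega-1\|_\infty\le\delta$. The latter condition holds in round 1.*

*(a) Suppose the output has maximum degree at most $q^{\gamma/2}$. Then there are numbers $|r_{jk}|\le Cq^{-\gamma/2}$ such that $jk$ is selected if and only if*

$$
|\sqrt N\nu^*_{jk}+Z_{jk}+r_{jk}|>\frac{2\tau}{f_j+f_k}. \tag{4}
$$

*Moreover, the updated $\omega$ satisfies $\|\omega-1\|_\infty\le\delta$.*

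*(b) Suppose a graph of maximum degree at most $q^{\gamma/2}$ contains every pair with $|\sqrt N\nu^*_{jk}+Z_{jk}|+Cq^{-\gamma/2}\ge2\tau/(f_j+f_k)$. Then it contains the output.*

For $b>0$ put

$$
b_k=\frac{4b\mu^2}{(2D+k)^2},\qquad A_K=\sum_{k<K}(b_k-1),
$$

and write $a_k$ for $b_k$ when $b=a$. If $b>a_c$, some $A_K$ exceeds 1. If $b<a_c$, all $A_K$ are below 1.

**Part (i).** Fix $b\in(a_c,a)$ and let $K$ be the least integer with $A_K>1$. Then $b_0>\dots>b_{K-1}>1$. The sequence $b_k$ is convex, so $b_i-b_{i+l}\le b_0-b_l<A_l$ for $1\le l<K$. Hence

$$
A_l+b_{i+l}\ge b_i\qquad(0\le i,l<K). \tag{5}
$$

Build a graph $\Gamma$ one edge at a time, starting from the empty graph. A pair $jk$ whose endpoints have current degrees $i,l$ may be added if $|Z_{jk}|>\sqrt{2b_{i+l}\log q}$, and it then receives the *cost* $b_{i+l}$. Continue until no pair may be added. The *excess* of a component with $v$ nodes is its total cost minus $v-1$.

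We claim that, until an excess above 1 appears, each component is a tree, its degrees are below $K$, and its excess is at least $A_i$ for each of its degrees $i$. Consider a new edge between nodes of degrees $i,l$. If it closes a cycle, the new excess is at least $A_l+b_{i+l}\ge b_i>1$. If it joins components with excesses $e_1,e_2$, then by (5) the new excess satisfies

$$
e_1+e_2+b_{i+l}-1\ \ge\ \max\{e_1+b_i-1,\ e_2+b_l-1\}\ \ge\ \max\{A_{i+1},A_{l+1}\}.
$$

This proves the claim. It also shows that each merger raises the larger excess by at least $b_{K-1}-1>0$. A merger at most doubles the larger size, so all these components have bounded size.

The first component with excess $e>1$ is therefore one of finitely many graphs labeled by costs. By (3), the expected number of copies of each is $q^{1-e+o(1)}\to0$. Thus, with high probability, $\Gamma$ is a forest with bounded components. Each nontrivial component contains an edge of cost $b_0$, so Markov's inequality gives $|\Gamma|\le q^{2-b_0+\epsilon/2}$ with high probability. Take $b$ so close to $a$ that $b_0\ge a_0-\epsilon/2$.

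It remains to show by induction that $G^*\subseteq G^t\subseteq G^*\cup\Gamma$. These inclusions imply

$$
c\le f^t_j\le\frac{D+\deg_\Gamma j}{\mu-o(1)},
$$

which also holds for $t=0$. No further pair may be added to $\Gamma$, and $b<a$. Every pair outside $\Gamma$ therefore has $|Z_{jk}|\le2\tau/(f^t_j+f^t_k)-c\sqrt{\log q}$. Lemma 2(b) gives $G^{t+1}\subseteq G^*\cup\Gamma$. Assumption 3 and (4) give $G^*\subseteq G^{t+1}$.

**Part (ii).** Fix $b\in(a,a_c)$ with no $b_k$ equal to 1. Let $K\ge1$ be the first index with $b_K<1$. Split $P$ into parts $P_*,P_0,\dots,P_{K-1}$ of nearly equal size. A *nucleus* is a tuple $(j,k_0,\dots,k_{K-1})\in P_*\times P_0\times\dots\times P_{K-1}$ such that

$$
jk_i\notin G^*,\qquad |Z_{jk_i}|>\sqrt{2b_i\log q}\qquad(0\le i<K).
$$

By (3), the expected number of nuclei is $m=q^{1-A_K+o(1)}$. Tuples with different centers share no pair, so they contribute at most $(1+o(1))m^2$ to the second moment. Tuples sharing the center and exactly the leaves indexed by $I$ contribute at most

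$$
m^2q^{-1+\sum_{i\in I}(b_i-1)+o(1)}\le m^2q^{A_K-1+o(1)}=o(m^2).
$$

Hence a nucleus exists with high probability.

Two further events have high probability. Given $x_j$, the variables $Z_{jk}$, $k\ne j$, are independent centered normals. With high probability their variance is $1+o(1)$ uniformly in $j$. By Chernoff's bound, every $j$ then has at least $q^{(1-b_K)/2}$ nodes $k\in P$ with $|Z_{jk}|>\sqrt{2b_K\log q}$. Next, fix $\eta\in(0,1/4)$ with $1+4\eta<a_0$. By Markov's inequality, at most $q^{1-3\eta}$ pairs have $|Z_{jk}|>\sqrt{2(1+4\eta)\log q}$.

Let $T=K+2$ and $0<c_1<\min\{(1-b_K)/2,\gamma/2,\eta/T\}$. Suppose that $\Delta^t\le q^{c_1}$ for all $t\le T$, so that (4) applies. Let $B_t$ be the set of endpoints of false edges of $G^t$, with $B_0=\emptyset$. Inductively, $G^t$ contains $G^*$ and has at most

$$
q^{1-3\eta}+q^{c_1}|B_{t-1}|
$$

false edges. Indeed, the incoming weights are bounded below, and a pair that avoids $B_{t-1}$ faces a threshold of at least $\tau(\mu-o(1))/D$. This recursion gives $|B_t|\le q^{1-2\eta}$ and $\bar d^t=\mu+o(1)$, which closes the induction.

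If the center $j$ of a nucleus has degree at least $D+i$, its threshold towards any node of $P$ in the next round is at most $(1+o(1))\sqrt{2a_i\log q}$. Since $b>a$, the graph $G^{i+2}$ contains $jk_0,\dots,jk_i$ for each $i<K$. It follows that $d_j^{K+2}\ge q^{(1-b_K)/2}$, a contradiction. ∎

### A.2 Proof of Theorem 2

From now on $\gamma=2$, and $\tau$ is either fixed or equal to $\sqrt{2a\log q}$. Lemma 1 applies to all nodes at once, and the degree condition in Lemma 2(a) is automatic. Thus, with high probability, in every round and for every $jk\notin G^*$,

$$
|z_{jk}|>\frac{2\tau}{f_j+f_k}+q^{-0.8}\ \Longrightarrow\ jk\text{ is selected}\ \Longrightarrow\ |z_{jk}|>\frac{2\tau}{f_j+f_k}-q^{-0.8}. \tag{6}
$$

The normal hazard rate lies between $u$ and $u+1$. Hence, uniformly in $u\ge0$,

$$
Q(u\pm q^{-0.8})=Q(u)\{1+O(q^{-0.7})\}+O(q^{-2}). \tag{7}
$$

Put $g(s)=Q(2\tau/s)$ and $g(0)=0$. With $u=2\tau/s$, differentiation gives

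$$
g'(s)=\frac{u^2\varphi(u)}{\tau},\qquad \frac{sg'(s)}{g(s)}=\chi(u)\ge u^2,\qquad g''(s)=\frac{(u^2-2)g'(s)}{s}. \tag{8}
$$

So $g$ is convex on $[0,\sqrt2\tau]$. The ratio $g(s)/s$ increases strictly up to $x_*=2\tau/u_1$, where it attains its maximum $\rho_*/x_*$. Also $g(2)=\alpha$ and $g'(2)=\alpha\kappa$, where $\kappa=\chi(\tau)/2$.

For a round with input weights $f$, denote the output degrees and weights by $d^+$ and $f^+$. Define

$$
\Psi(x)=\sum_kg(x+f_k),\qquad \bar\Psi=\frac1q\sum_j\Psi(f_j),\qquad |v|_{\rm av}=\frac1q\sum_j|v_j|.
$$

Functions act on vectors coordinatewise.

**Lemma 3.** *With high probability, the following hold in all rounds simultaneously.*

*(a) For all $j$, all $s\ge0$, $J\in\{[q],P\}$ and either sign,*

$$
\#\{k\in J\setminus\{j\}:|z_{jk}|>2\tau/s\pm q^{-0.8}\}=|J|g(s)+O\big(\sqrt{qg(s)\log q}+\log q\big).
$$

*(b) $|d^+-\Psi(f)|_{\rm av}\le C(\sqrt{\bar\Psi\log q}+\log q)$.*

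*(c) Suppose $m=\alpha q\ge q^c$, and let $d^\circ_j=\#\{k:|z_{jk}|>\tau\}$. If $\|f-1\|_\infty\le m^{-0.4}$, then $|d^+-d^\circ-m\kappa(f-1)|_{\rm av}\le m^{0.35}$.*

We work on the event that (6) and Lemma 3 hold.

**Lemma 4.** *In a random graph on $[q]$ with independent edges, suppose the degrees $d_j$ of at least $cq$ nodes have a common mean $m\ge q^c$ and a common variance $v\asymp m$. With high probability, the empirical distribution function of $(d_j-m)/\sqrt v$ over these nodes is uniformly within $q^{-c'}$ of $\Phi$, for some $c'>0$.*

Say that $f$ has a *normal profile* on $J$, with center $f_\circ$ and width $\sigma$, if for some $c>0$:

- the empirical distribution function of $(f_j-f_\circ)/\sigma$, $j\in J$, is uniformly within $q^{-c}$ of $\Phi$;
- $\sum_{j\notin J}f_j\le q^{1-c}$.

When $|J|\asymp q$, Markov's inequality shows that the first condition survives a perturbation of size $\sigma q^{-c}$ in $|\cdot|_{\rm av}$, with a smaller $c$.

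**Lemma 5.** *Suppose $m=\alpha q\ge q^c$ and $\kappa\ge1+c$. With high probability, some round $t_1=O(\log q)$ has $\|f^{t_1}-1\|_\infty\le m^{-0.4}$ and a normal profile on $[q]$ with center $1$ and width $\sigma\in[q^{c'}m^{-1/2},m^{-0.4}]$, where $c'>0$.*

**Lemma 6.** *Let $\tau=\sqrt{2a\log q}$, $\theta\in(0,1]$ and $\beta=1-a\theta^2>0$. Suppose $f^{t_1}$ has a normal profile on $J$ with $|J|/q\to\theta$ and width $\sigma\ge q^{c-\beta/2}$. Then, for every fixed $L$, some $t\in[t_1,t_1+\log q]$ has $F^t>L\tau$.*

**Lemma 7.** *Let $\epsilon\in(0,1/2)$, and let $\tau$ exceed a constant depending only on $\epsilon$. In every round, $\bar d^+\le q/\tau$ and*

$$
d^+_j=q\{g(f_j)+O(\tau^{-1/2})\}\quad\text{for all }j. \tag{9}
$$

*If $F^{t_2}\ge40\tau$, then $F^t\ge(1-\epsilon)x_*$ for all $t\ge t_2$.*

Fix $L\ge40$ with $Q(2/L)>1-\epsilon$. It suffices to find a round $t=O(\log q)$ with $F^t>L\tau$. The theorem then follows with $t_0=t+1$ from Lemma 7, applied with a smaller $\epsilon$, because $g(x_*)=\rho_*$. The following cases cover the stated range of $a$.

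*Case 1: $(D/\mu)^2<a<a_c$.* In the proof of Theorem 1(ii), let $t\le T$ be the first round with $\Delta^t>q^{c_1}$. Now (4) holds in that round too. Counting false edges as before gives $\bar d^t\le D+1+2q^{-2\eta}\Delta^t$. Hence $F^t\ge q^c$.

*Case 2: $1<a<2$ and $a_1<1$.* With high probability, $G^1$ contains $G^*$ and has at most $q^{2-a+o(1)}$ false edges, one of which meets $P$. Its endpoint in $P$ has weight at least $(D+1)/(\mu+o(1))$. Lemma 3(a) gives

$$
\Delta^2\ge q^{1-a_1-o(1)},\qquad \bar d^2\le q^{1-a_0+o(1)}+C\log q+q^{1-a+o(1)}\Delta^2 .
$$

Since $a_1<\min(1,a_0)$, we get $F^2\ge q^c$. This also proves the statement about $t_0=3$.

*Case 3: $2\le a<(D/\mu)^2$.* Since $q^2Q(\tau-q^{-0.8})\to0$, we have $G^1=G^*$ with high probability. On this event $f^1$ is the deterministic weight vector of $G^*$.

For these weights consider the graph $\{jk:|z_{jk}|>2\tau/(f_j^1+f_k^1)\}$. Its degrees on $P$ have common mean $m=q^{1-a_0+o(1)}$ and variance asymptotic to $m$. The other degrees have mean at most $mq^{-c}$. By (6), (7) and Markov's inequality, with high probability its degree vector is within $m^{0.4}$ of $d^2$ in $|\cdot|_{\rm av}$. Lemma 4 and Markov's inequality then show that $f^2$ has a normal profile on $P$ with width of order $m^{-1/2}$.

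Here $\mu<D$, so $\pi<1$ and $\mu\ge\pi D+1-\pi>\pi D$. Therefore $1-a\pi^2>1-a_0>0$, and Lemma 6 applies with $\theta=\pi$.

*Case 4: $a<1$.* Apply Lemma 5, and then Lemma 6 with $\theta=1$. ∎

### A.3 Proof of Theorem 3

Here $g$ has bounded first and second derivatives. Put $\psi(x)=g(x+1)/\alpha$, so that $\psi(1)=1$ and $\psi'(1)=\kappa$. We have $\kappa<1$ if $\alpha>\alpha_c$, and $\kappa>1$ if $\alpha<\alpha_c$.

Write $\xi=f-1$. At most a fraction $|\xi|_{\rm av}^{1/2}$ of the nodes have $|\xi_k|>|\xi|_{\rm av}^{1/2}$. When $|\xi|_{\rm av}$ is small, Lemma 3(a) therefore gives, uniformly in $j$,

$$
\frac{\bar d^+}q=\alpha+O(|\xi|_{\rm av}^{1/2})+o(1),\qquad f^+_j=\psi(f_j)+O(|\xi|_{\rm av}^{1/2})+o(1). \tag{10}
$$

**Part (i).** Suppose $\|\xi\|_\infty\le\epsilon$ and $|\xi|_{\rm av}\le q^{-1/3}$, as is true initially. Since $\sum_k\xi_k=0$,

$$
\Psi(f_j)=q\alpha\{1+\kappa\xi_j+O(\epsilon|\xi_j|+\epsilon|\xi|_{\rm av})\}.
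$$

Lemma 3(b) and (10) give

$$
|\xi^+|_{\rm av}\le(\kappa+C\epsilon)|\xi|_{\rm av}+C\sqrt{(\log q)/q},\qquad \|\xi^+\|_\infty\le(\kappa+C\epsilon)\epsilon+o(1).
$$

For small $\epsilon$ both hypotheses are preserved, and (10) completes the proof.

**Part (ii).** Fix a small $\epsilon_0$ depending only on $\alpha$, and a much smaller $\eta$. At the round $t_1$ of Lemma 5, put

$$
l=1-B\sigma,\qquad x=1+B\sigma,\qquad y=x+2B\sigma/\eta,\qquad\text{where }Q(B)=\eta/2 .
$$

All but $\eta q$ weights lie in $[l,x]$, and a fraction bounded away from zero are at least $y$. In each subsequent round let $\tilde\psi=\Psi/\bar d^+$, and update these levels by

$$
l^+=\max\{\tilde\psi(l)-e_q,0\},\qquad x^+=\tilde\psi(x)+e_q,\qquad y^+=\tilde\psi(y)-e_q. \tag{11}
$$

Here $e_q=q^{(c'-1)/2}$, with $c'$ from Lemma 5. While $\bar d^+\ge\alpha q/2$, Lemma 3(b) shows that at most $q^{1-c'/3}$ nodes per round have $|f_j^+-\tilde\psi(f_j)|>e_q$. Since $\tilde\psi$ is increasing, for $O(\log q)$ such rounds all but $2\eta q$ weights lie in $[l,x]$, and the largest weight is at least $y$.

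We claim that $x-l\le2\eta(y-x)$ and that all weights are at most $2/\alpha$, up to and including the first round with $y-x>\epsilon_0$. Because the weights have mean 1, these bounds imply $|\xi|_{\rm av}+|x-1|\le C\eta$. Hence $\bar d^+\ge\alpha q/2$, which bounds the next weights by $2/\alpha$. They also give $\tilde\psi'(x)\ge(1+\kappa)/2$ and $|\tilde\psi''|\le C$. Each of $x-l$ and $y-x$ is thus multiplied by

$$
\tilde\psi'(x)\{1+O(y-x)+O(q^{-c'/2})\}.
$$

Both grow geometrically, so this stage lasts $O(\log q)$ rounds and the values of $y-x$ sum to $O(\epsilon_0)$. Their ratio starts at $\eta$ and therefore stays below $2\eta$. This proves the claim.

At the end of this stage, $|\xi|_{\rm av}\le C\eta$ and the largest weight is at least $1+\epsilon_0/2$. The iterates of $\psi$ started at $1+\epsilon_0/2$ increase to its smallest fixed point above 1, which is $\rho(\alpha)/\alpha$. Choose a fixed $k$ for which the $k$th iterate is within $\epsilon/2$ of that point. If $\eta$ is small enough, $k$ applications of (10) give the first assertion.

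Finally, suppose $\alpha$ is small. By convexity, $\psi$ has no fixed point in $(1,\sqrt2\tau-1]$, so $\rho(\alpha)\ge Q(\sqrt2)$. Thus $\rho(\alpha)/\alpha>41\tau$, and Lemma 7 gives the last assertion. ∎

## B Proof of the lemmas

### B.1 Proof of Lemma 1

Label the chosen nodes $1,2,\dots$. Given $x_1,\dots,x_{k-1}$, the vector $(Z_{ik})_{i<k}$ is centered normal with covariance

$$
(C_k)_{il}=x_i^\top M^2x_l/\operatorname{tr}(M^2).
$$

This matrix is almost surely invertible. The vector $(z_{ik})_{i<k}=C_k^{-1/2}(Z_{ik})_{i<k}$ is standard normal and independent of $x_1,\dots,x_{k-1}$. Hence all $z_{ik}$ are independent.

By Bernstein's inequality, $\|C_k-I\|_{\max}\le(\log q)/\sqrt N$ for all $k$, outside an event of probability $\exp(-c\log^2q)$. When this bound holds for $C_k$, the difference $Z_{ik}-z_{ik}$ is conditionally normal with standard deviation at most

$$
\|C_k^{1/2}-I\|_2\le\|C_k-I\|_2\le q^{-\gamma/2}\log q .
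$$

A Gaussian tail bound and a union bound finish the proof. ∎

### B.2 Proof of Lemma 2

In the maximum row sum norm, $V^{1/2}=I+\nu^*/2+O(\delta^2)$. Hence $\widehat\Sigma=W+\nu^*+O(\delta^2)$ entrywise. In particular $\widehat\Sigma_{jj}=1+o(\delta)$, which gives the statement about round 1.

Define $E$ by $I+E=\operatorname{diag}(\omega)^{1/2}\widehat\Sigma\operatorname{diag}(\omega)^{1/2}$. Then $\|E\|_{\max}\le C\delta$, and $E_{jk}=\nu^*_{jk}+W_{jk}+O(\delta^2)$ for $j\ne k$. Moreover,

$$
\mathrm{RSS}_j=\omega_j^{-1}\big[(I-\nu)(I+E)(I-\nu)\big]_{jj}.
$$

Put $w_j=f_j/\omega_j$. If $w_j+w_k=0$, then $\nu_{jk}$ appears only in the penalty and vanishes. Otherwise, the derivative of the quadratic part of (1) in $\nu_{jk}$ is $(w_j+w_k)(\nu_{jk}-T_{jk})$, where

$$
T_{jk}=E_{jk}-\frac{w_j(\nu E)_{jk}+w_k(\nu E)_{kj}}{w_j+w_k}.
$$

Optimality in this coordinate reads

$$
\nu_{jk}=\operatorname{sgn}(T_{jk})\big(|T_{jk}|-\lambda/(w_j+w_k)\big)_+ .
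$$

(a) The degree bound gives $\|\nu\|_{\max}\le C\delta(1+q^{\gamma/2}\|\nu\|_{\max})$, so $\|\nu\|_{\max}\le C\delta$. Consequently

$$
\sqrt N\,T_{jk}=\sqrt N\nu^*_{jk}+Z_{jk}+O(q^{-\gamma/2}).
$$

Multiplication by $(w_j+w_k)/(f_j+f_k)=1+O(\delta)$ changes this by $O(\sqrt N\delta^2)$, which proves (4). Also $\mathrm{RSS}_j=\widehat\Sigma_{jj}+O(q^{\gamma/2}\delta^2)=1+o(\delta)$, which bounds the updated $\omega$.

(b) Minimize (1) over matrices supported on the given graph. The estimates in (a) apply to this minimizer. They show that $(w_j+w_k)|T_{jk}|<\lambda$ off the graph, so it is a global minimizer. All minimizers of a lasso problem share the gradient of the quadratic part. They therefore all vanish off the graph. ∎

### B.3 Proof of Lemma 3

For (a), apply Bernstein's inequality for each $j$ and each level $u$ with $qQ(u)$ an integer. Extend to all levels by monotonicity, and use (7).

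For the other parts, let $I_{jk}\in\{-1,0,1\}$ be independent over pairs. Put $S_j=\sum_{k\ne j}I_{jk}$ and $w=q^{-1}\sum_{j\ne k}\mathbb E|I_{jk}|$. For a sign vector $\varsigma$,

$$
\sum_j\varsigma_j(S_j-\mathbb ES_j)=\sum_{j<k}(\varsigma_j+\varsigma_k)(I_{jk}-\mathbb EI_{jk})
$$

has bounded independent terms and variance at most $2qw$. Bernstein's inequality and a union bound over $\varsigma$ give

$$
|S-\mathbb ES|_{\rm av}\le C\big(\sqrt{w\log q}+\log q\big) \tag{12}
$$

outside an event of probability $q^{-2q}$. A weight vector is determined by a degree sequence, so there are at most $q^q$ of them. We may therefore use (12) for all weight vectors at once.

For (b), let $I_{jk}$ be the indicator of either outer condition in (6). Up to an error $D$, each $d_j^+$ lies between the two resulting sums. By (7), their means are $\Psi(f_j)\{1+O(q^{-0.7})\}+O(1)$. This proves (b).

For (c), subtract $\mathbf 1\{|z_{jk}|>\tau\}$ from these indicators. By (7) and (8), now $w\le m^{0.6+o(1)}$. Expanding $g$ at 2 and using $\sum_k(f_k-1)=0$ gives $\mathbb ES_j=m\kappa(f_j-1)+O(m^{0.3})$. Then (12) proves (c). ∎

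### B.4 Proof of Lemma 4

By the Berry–Esseen theorem, the expected empirical distribution function is within $Cm^{-1/2}$ of $\Phi$. Two degrees become independent when their common pair is removed. This removal changes an indicator $\mathbf 1\{d_j\le u\}$ with probability $O(m^{-1/2})$, again by Berry–Esseen. The empirical distribution function therefore has variance $O(m^{-1/2})$ at each point. Apply Chebyshev's inequality at $q^{2c'}$ equally spaced normal quantiles, with $c'$ small, and use monotonicity between them. ∎

### B.5 Proof of Lemma 5

Write $\xi^t=f^t-1$. If $\|\xi^t\|_\infty\le m^{-0.4}$, Lemma 3(a) with $s=2\pm2\|\xi^t\|_\infty$ gives

$$
\|\xi^{t+1}\|_\infty\le C\kappa\|\xi^t\|_\infty+C\sqrt{(\log q)/m}.
$$

For a large constant $C_0$, let $t_1$ be the largest integer with $(C_0\kappa)^{t_1}\le m^{0.05}$. By induction, $\|\xi^t\|_\infty\le(C_0\kappa)^t\sqrt{(\log q)/m}\le m^{-0.4}$ for $t\le t_1$.

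Put $\zeta=d^\circ/m-1$. By Chebyshev's inequality, its average is $O(m^{-0.9})$ with high probability. For $t<t_1$, Lemma 3(c) gives $\bar d^{t+1}=m\{1+O(m^{-0.65})\}$ and

$$
|\xi^{t+1}-\zeta-\kappa\xi^t|_{\rm av}\le Cm^{-0.65}.
$$

With $R=1+\kappa+\dots+\kappa^{t_1-1}$, it follows that $|\xi^{t_1}/R-\zeta|_{\rm av}\le Cm^{-0.65}$. Lemma 4 gives a normal profile with center 1 and width of order $Rm^{-1/2}$.

Finally, $\log\kappa\ge c\log(C_0\kappa)$ and $\kappa=O(\log q)$. Hence $m^{c}\le R\le Cm^{0.05}$, which gives the bounds on the width. ∎

### B.6 Proof of Lemma 6

Suppose $F^t\le L\tau$ throughout the stated interval. Fix a sufficiently small $\eta>0$, depending only on $a$, $\theta$ and the exponents in the hypotheses. We show that in round $t_1+i$, for $0\le i\le\log q$, there are levels $0\le l\le x<y$ and a set $J_i$ with the following properties, where $r_i=iq^{1-\eta}$.

- **(I)** At least $\theta q/3-r_i$ weights are at least $l$. At most $q\tau^{-2}+r_i$ weights exceed $x$. At least $q^{1-\eta/2}-r_i$ weights are at least $y$.
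- **(II)** $y-x\ge2^i\sigma$ and $x-l\le(2\tau^{-0.6}+iq^{-\eta})(y-x)$.
- **(III)** $|J_i|\le|J|+r_i$, and the total weight outside $J_i$ is at most $q^{1-\eta}/2$.

At $i=\lfloor\log q\rfloor$ these give $L\tau\ge y\ge2^iq^{-1/2}$. This is a contradiction because $\log2>1/2$.

For $i=0$ take $J_0=J$, $l=f_\circ$, $x=f_\circ+\sigma\tau^{0.1}$ and $y=f_\circ+\sigma\tau^{0.7}$. We have $1-\Phi(\tau^{0.1})=o(\tau^{-2})$ and $1-\Phi(\tau^{0.7})=q^{-o(1)}$. The nodes of $J$ above $x$ carry weight $o(q)$, so $x\ge1-o(1)$. Hence only $O(q^{1-c})$ nodes outside $J$ exceed $x$, and (I)–(III) hold.

Now assume (I)–(III) at step $i$, and let $F$ be the largest weight.

*Step 1: the weights are bounded.* The nodes above $x$ carry weight $o(q)$, so (III) gives $x\ge(1-o(1))/\theta$. Using also the last part of (I),

$$
qg(2x)\ge q^{\beta-o(1)},\qquad \bar\Psi\ge q^{1-\eta}g(2x)/4\ge q^{\beta-2\eta}. \tag{13}
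$$

By (I), $l\le4/\theta$ and $y\le F$. Thus (II) gives

$$
x\le4/\theta+3\tau^{-0.6}F\le\sqrt\tau . \tag{14}
$$

Each output degree is at most $L\tau\bar d^+$. The nodes above $x$ therefore meet a vanishing fraction of the output edges, and Lemma 3(a) gives $\bar d^+\le2qg(2x)$.

If $F\ge3x$, the heaviest node has output degree at least $qg(3x)/2$. By (8) and (14), its output weight is at least

$$
\frac{g(3x)}{4g(2x)}\ge\frac14\exp(c\tau^2/x^2)\ge\frac14e^{c\tau}>L\tau,
$$

which is excluded. Hence $F<3x$, and (14) gives $F\le15/\theta$.

*Step 2: the induction step.* Let $\tilde\psi=\Psi/\bar d^+$. Lemma 3(b) and (13) give

$$
|f^+-\tilde\psi(f)|_{\rm av}\le q^{2\eta-\beta/2}. \tag{15}
$$

Update the levels by (11), now with $e_q=q^{3\eta-\beta/2}$. At most $q^{1-\eta}$ coordinates in (15) have error above $e_q$, so (I) holds at step $i+1$. This implies $x^+\ge1-o(1)$ and $y^+\le L\tau$. Hence $1/2\le\tilde\psi(x)\le2L\tau$.

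By Step 1 and (8), $\tilde\psi$ is convex on $[0,F]$ and satisfies $\tilde\psi'\ge c\tau^2\tilde\psi$ there. Thus $\tilde\psi'(x)\ge3$ and

$$
y^+-x^+\ge\tilde\psi'(x)(y-x)-2e_q,\qquad x^+-l^+\le\tilde\psi'(x)(x-l)+2e_q .
$$

Since $e_q\le q^{-2\eta}\sigma$ for small $\eta$, property (II) follows.

Finally, put $J_{i+1}=\{j:f_j>1/2\}$. By (III), $|J_{i+1}|\le|J_i|+q^{1-\eta}$. The bound on $\tilde\psi'$ gives $\tilde\psi(1/2)\le e^{-c\tau^2}\tilde\psi(x)\le q^{-c}$, with $c$ depending only on $a$ and $\theta$. By (15), the output weight outside $J_{i+1}$ is at most $q^{1-c}+q^{1+2\eta-\beta/2}\le q^{1-\eta}/2$. This proves (III). ∎

### B.7 Proof of Lemma 7

In this proof, $o(\cdot)$ refers to $\tau\to\infty$ and is uniform over rounds.

At most $q/\sqrt\tau$ weights exceed $\sqrt\tau$, and $g$ is $C/\tau$-Lipschitz. Lemma 3(a) with $s=f_j$ and $s=f_j+\sqrt\tau$ therefore proves (9).

Let $H=\{j:f_j\ge\tau^{3/4}\}$, so that $|H|\le q\tau^{-3/4}$. By Lemma 3(a), each node outside $H$ has $o(q/\tau)$ output neighbors outside $H$. Counting the remaining edges by (9) gives

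$$
\bar d^+\le2\sum_{j\in H}g(f_j)+o(q/\tau)\le\frac{2\rho_*}{x_*}\sum_{j\in H}f_j+o(q/\tau). \tag{16}
$$

Since $2\rho_*/x_*<0.35/\tau$, this proves $\bar d^+\le q/\tau$.

In any graph, the degrees in a set $A$ sum to at most the number of edges plus $|A|^2/2$. Hence

$$
\bar d^t\ge cq/\tau\ \text{ and }\ |A|\le q\tau^{-3/4}\quad\Longrightarrow\quad\sum_{j\in A}f_j^t\le\{1/2+o(1)\}q . \tag{17}
$$

Assume $F^r\ge(1-\epsilon)x_*$ for $t_2\le r\le t$. By (9), $\Delta^r\ge cq$ for $t_2<r\le t$. So (17) applies in each such round with $F^r<40\tau$. We bound $F^{t+1}$ in three cases.

*Case 1: $F^t\ge40\tau$.* By (9) and (16),

$$
F^{t+1}\ge\{Q(0.05)-o(1)\}\frac{x_*}{2\rho_*}>x_*,
$$

because $Q(0.05)>0.96$ and $2\rho_*<0.91$.

*Case 2: $x_*\le F^t<40\tau$.* By (16) and (17), $\bar d^{t+1}\le(1+o(1))q\rho_*/x_*$. By (9), $\Delta^{t+1}\ge(\rho_*-o(1))q$. Hence $F^{t+1}\ge(1-o(1))x_*$.

*Case 3: $F^t<x_*$.* Let $t_3$ be the first round of the current run of rounds with $F^r<x_*$. Cases 1 and 2 give $F^{t_3}\ge(1-o(1))x_*$. Put $v^r_j=f^r_j/F^r$. For $t_3\le r\le t$, equation (9) gives

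$$
v_j^{r+1}=\frac{g(v_j^rF^r)}{g(F^r)}+O(\tau^{-1/2}).
$$

The ratio $g(s)/s$ increases strictly on $(0,x_*]$, and $g$ depends on $s$ only through $s/\tau$. By compactness there is $c_\epsilon>0$ such that

$$
g(vF)/g(F)\le(1-c_\epsilon)v\qquad\text{for }0\le v\le1-\epsilon/2\text{ and }F\in[x_*/2,x_*].
$$

Any bound $v^r_j\le v$ with $v\in[\tau^{-1/3},1-\epsilon/2]$ is therefore preserved throughout the run.

Let $H$ be the set defined above for round $t$. Each $j\in H$ has $v^t_j>\tau^{-1/3}$, so also $v_j^{t_3}>\tau^{-1/3}$. Either $v_j^{t_3}>1-\epsilon/2$, or $v^t_j\le v_j^{t_3}$. In both cases $v^t_j\le v^{t_3}_j/(1-\epsilon/2)$. Now use (9), (16), the inequality $g(f_j^t)/g(F^t)\le v^t_j$, and (17) in round $t_3$:

$$
\frac1{F^{t+1}}\le\frac{2+o(1)}q\sum_{j\in H}v^t_j+o(1/\tau)\le\frac{1+o(1)}{(1-\epsilon/2)F^{t_3}} .
$$

Thus $F^{t+1}\ge(1-\epsilon)x_*$, which completes the induction. ∎
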